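# Prescribing the Approximate Subdifferential on a Compact Set in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

*Abstract:* Given a nonempty compact set $A\subseteq\mathbb R^p$ and a Lipschitzian function $g$, we characterize the multifunctions on $A$ that are exactly the approximate subdifferential of a Lipschitzian function agreeing with $g$ to first order along $A$. The criterion holds in every dimension and is expressed by separation with convex bodies. It determines all pairs consisting of a directional derivative and an approximate subdifferential of a Lipschitzian function, and it yields a theorem of Lusin type. For $p\ge2$ we also show that the restrictions disappear as soon as the Lipschitz condition is weakened. If $A$ is a compact null set, then every multifunction on $A$ with closed graph is realized by a function on $\mathbb R^p$ with any prescribed local modulus of continuity $\omega$ such that $\omega(t)/t\to\infty$ as $t\downarrow0$. In particular, every closed subset of $\mathbb R^p$ is the approximate subdifferential of such a function.

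*Key Words:* Approximate subdifferential, limiting subdifferential, exact realization, directional derivative, Lusin type theorem.

## 1 Introduction

The approximate subdifferential $\partial_a$ of Mordukhovich [12] and Ioffe [8] need not be convex, which raises the question of what its values can be. Henrion ([6], Theorem 3.2) proved that each nonempty compact $K\subseteq\mathbb R^p$ is homeomorphic to $\partial_af(0)$ for some Lipschitzian $f$ on $\mathbb R^{p+1}$, with $\partial_af(0)$ as close to $K\times\{0\}$ as desired. He asked whether the set itself can be obtained, and he treated Hilbert spaces in [7]. Lipschitzian functions with nonconvex approximate subdifferentials on large sets were constructed in [2], and functions with prescribed Clarke subdifferentials in [3]. The closest exact result in the literature appears to be that of Daniilidis, Deville and Tapia-García [5]. They construct a differentiable, locally Lipschitzian function whose approximate subdifferential takes all compact connected sets with nonempty interior as values.

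Here we prescribe $\partial_af$ exactly, without connectedness assumptions, and at all points of a compact set $A\subseteq\mathbb R^p$ at once. Theorem 3.1 solves this problem for Lipschitzian functions on $\mathbb R^p$ with given first-order behaviour along $A$. Theorem 3.2 characterizes the measurable compact-valued multifunctions on a bounded open set that are approximate subdifferentials of Lipschitzian functions outside sets of arbitrarily small measure. Henrion's question is answered along the way. In $\mathbb R^p$ the answer is negative, whereas a single Lipschitzian function on $\mathbb R^{p+1}$ realizes $K\times\{0\}$ for all nonempty compact subsets $K$ of the unit ball (Corollary 3.2 and Theorem 3.3).

Theorem 3.4 shows that, for $p\ge2$, the obstructions come from the Lipschitz condition alone. Allow any modulus of continuity with $\omega(t)/t\to\infty$, and let $A$ belong to a class that includes all compact null sets. Then closedness of the graph is the only restriction.

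Several ideas are borrowed. We use coverings of Whitney's type [14], comparison with cones as in the theory of viscosity solutions [4], and the coding of sets by points of a Cantor set, as in [5]. Accumulating local modifications at a closed set is a device from the theory of cluster sets (see [11]), where no gradient constraint is present. Theorem 3.2 uses Alberti's theorem on gradients [1] and is a set-valued counterpart of it; for prescribed blow-ups see [10]. The step on which our constructions depend is Lemma 3.3.

## 2 Basic Definitions and Properties

All functions are real-valued and continuous, and "Lipschitzian" without qualification means globally Lipschitzian. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ and $\bar B(x,r)$ for open and closed balls, and $\mathbb B=\bar B(0,1)$. A convex body is a compact convex set $D$ with nonempty interior, and $\sigma_D(h)=\max_{v\in D}v^Th$. Multifunctions may have empty values.

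*Definition 2.1 (Dini and approximate subdifferential):* Put
$$\partial^-f(x)=\{v\mid f(y)\ge f(x)+v^T(y-x)+o(|y-x|)\},\qquad \partial_af(x)=\limsup_{y\to x}\partial^-f(y).$$
The upper limit consists of all limits of sequences $v_n\in\partial^-f(y_n)$ with $y_n\to x$, where $y_n=x$ is allowed.

In finite dimensions this agrees with the definitions in [6]. We use the following standard properties ([13], Chapters 8–10).

1. The graph of $\partial_af$ is closed. For locally Lipschitzian $f$, the multifunction $\partial_af$ is upper semicontinuous with nonempty compact values. Clarke's subdifferential $\partial_cf(x)=-\partial_c(-f)(x)$ then equals both $\operatorname{co}\partial_af(x)$ and the convex hull of all limits of gradients $\nabla f(y_n)$ with $y_n\to x$.
2. For locally Lipschitzian functions, $\partial_a(f_1+f_2)\subseteq\partial_af_1+\partial_af_2$ and $\partial_a\min\{f_1,f_2\}\subseteq\partial_af_1\cup\partial_af_2$. Every approximate subgradient of $t\mapsto f(x+te)$ has the form $v^Te$ with $v\in\partial_af(x+te)$.
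3. If $f$ is locally Lipschitzian, then $f(y)-f(x)=v^T(y-x)$ for some $z\in[x,y]$ and $v\in\partial_cf(z)$. A function on $\mathbb R^p$ with uniformly bounded Dini subgradients is Lipschitzian.
4. If $f_n\to f$ uniformly near $x$, then each $v\in\partial_af(x)$ is a limit of vectors $v_k\in\partial^-f_{n_k}(x_k)$ with $n_k\to\infty$ and $x_k\to x$.

*Definition 2.2 (hull and root):* Let $K\subseteq\mathbb R^p$ be compact. A *$K$-body* is a convex body whose boundary does not meet $K$. For $S\subseteq K$ put
$$[S]_K=\{q\in K\mid q\text{ belongs to every $K$-body that contains }S\}.$$
A point $a\in K$ is a *root* of $K$ if $[\{a\}]_K=K$.

The hull $[S]_K$ contains $K\cap\operatorname{co}S$ and every component of $K$ that meets $S$.

*Example 2.1:* Each point of a compact connected set is a root. If $p\ge2$ and $\operatorname{bd}\mathbb B\subseteq K\subseteq\mathbb B$, then each point of the sphere is a root of $K$. A finite set with at least two points has no root.

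From now on $A\subseteq\mathbb R^p$ is nonempty and compact, and $d(y)=\operatorname{dist}(y,A)$.

*Definition 2.3 (first-order contact and tangent functions):* Write $f\sim_Ag$ if $f=g$ on $A$ and $|f(y)-g(y)|/d(y)\to0$ as $d(y)\downarrow0$. For Lipschitzian $g$ and $y\notin A$ put
$$g_y(h)=\frac{g(y+d(y)h)-g(y)}{d(y)}\qquad(h\in\mathbb B).$$
For $x\in A$, let $T_g(x)$ be the set of uniform limits of sequences $g_{y_n}$ with $y_n\notin A$ and $y_n\to x$.

The supremum norm on $\mathbb B$ is denoted by $\|\cdot\|$. By the Arzelà–Ascoli theorem, every sequence $g_{y_n}$ has a convergent subsequence. If $f\sim_Ag$, then $\partial^-f=\partial^-g$ on $A$. If both functions are also Lipschitzian, then $T_f=T_g$.

*Definition 2.4 (passable set):* A rectifiable curve, parametrized by arc length, is *admissible* if it lies in $A$ only for a null set of parameters. The set $A$ is *passable* if there is $c\ge1$ such that any two points $x,y\in\mathbb R^p$ are joined by an admissible curve of length at most $c|x-y|$.

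This is a weak relative of the notion of permeability in [9]. Passable sets are nowhere dense.

*Example 2.2:* Compact Lebesgue null sets are passable. Indeed, by polar coordinates, both segments $[x,w]$ and $[w,y]$ are admissible for almost all $w$.

Compact subsets of $Z^p$ are passable when $p\ge2$ and $Z\subseteq\mathbb R$ is closed and nowhere dense. Two points with no coordinate in $Z$ are joined outside $Z^p$ by two segments: change the first coordinate, and then the others. Such points are dense, and concatenation along rapidly convergent sequences gives $c=3$.

Finally, let $F$ be a Lebesgue measurable, closed-valued multifunction on a bounded open set $\Omega\subseteq\mathbb R^p$. Lusin's theorem, applied to the functions $x\mapsto\operatorname{dist}(v,F(x))$ with $v\in\mathbb Q^p$, gives the following.

5. There are compact sets $A\subseteq\Omega$, with $\Omega\setminus A$ of arbitrarily small measure, on which $F$ has closed graph. After intersecting with a suitable $Z^p$, we may take $A$ nowhere dense and, for $p\ge2$, passable.

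## 3 Results

We begin with four lemmas. The first joins two uniformly close functions while changing their subgradients only slightly.

*Lemma 3.1: Let $f,m$ be Lipschitzian near $\bar B(y,r)$, with $|f-m|\le\eta r$ on this ball. Then there is a function $\tilde f$, Lipschitzian near the ball, that equals $m$ on $\bar B(y,r/4)$, equals $f$ outside $B(y,3r/4)$, and satisfies*
$$|\tilde f-f|\le\eta r,\qquad \partial_a\tilde f(z)\subseteq\big(\partial_af(z)\cup\partial_am(z)\big)+4\eta\mathbb B\quad(z\in\bar B(y,r)).$$

*Proof:* Let $\kappa^+$ and $\kappa^-$ be the positive and negative parts of $\kappa(z)=4\eta(|z-y|-r/2)$. Put $\tilde f=\min\{m+\kappa^+,f+\kappa^-\}$ on the ball and $\tilde f=f$ elsewhere. We have $\kappa^-\ge\eta r$ for $|z-y|\le r/4$ and $\kappa^+\ge\eta r$ for $|z-y|\ge3r/4$, which gives the two identities. At each point one of $\kappa^\pm$ vanishes, so $\tilde f$ lies between $f$ and $m$. The inclusion follows from property 2. □

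The next lemma provides the obstruction.

*Lemma 3.2: Let $D$ be a convex body and let $f$ be Lipschitzian near $\bar B(z,r)$. Assume that $\partial_af(w)\cap\operatorname{bd}D=\emptyset$ for all $w\in B(z,r)$, and that*
$$f(w)+\sigma_D(z-w)>f(z)\qquad\text{whenever }|w-z|=r. \tag{1}$$
*Then $\partial_af(z)\subseteq D$.*

*Proof:* There is an open neighbourhood $N\subseteq B(z,r)$ of $z$ such that $f(w)+\sigma_D(z'-w)>f(z')$ for all $z'\in N$ and $|w-z|=r$. For $z'\in N$, the function $w\mapsto f(w)+\sigma_D(z'-w)$ therefore attains its minimum over $\bar B(z,r)$ at an interior point $w_0$. By property 2, $\partial_af(w_0)$ meets $\partial_a\sigma_D(z'-w_0)$.

If $w_0\ne z'$, the latter set consists of maximizers of a nonzero linear form over $D$. It then lies in $\operatorname{bd}D$, contrary to the assumption. Hence $w_0=z'$, and
$$f(z')-f(w)\le\sigma_D(z'-w)\qquad(z',w\in N).$$
This gives $\partial^-f(w)\subseteq D$ for all $w\in N$, and the assertion follows. □

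Now let $f$ be Lipschitzian near $y$, and let $U$ be an open set with $\partial_af(y)\subseteq U\subseteq M\mathbb B$. Call $q\in U$ *insertable* if, for all sufficiently small $r>0$, there is a Lipschitzian $\varphi$ vanishing outside $B(y,r)$ such that

- $\partial_a(f+\varphi)\subseteq U$ on $\bar B(y,r)$, and
- $f+\varphi$ is affine with gradient $q$ near some point of $B(y,r)$.

For small $r$, both $f$ and $f+\varphi$ have Lipschitz constant $M$ on $\bar B(y,r)$. Consequently
$$\operatorname{Lip}\varphi\le2M,\qquad|\varphi|\le2Mr. \tag{2}$$

*Lemma 3.3:*

1. *If $K\supseteq\partial_af(y)$ is compact and $U=K+B(0,\varepsilon)$, then each $q\in[\partial_af(y)]_K$ is insertable.*
2. *If $\partial_af(y)\subseteq W\subseteq U$ with $W$ connected, then each $q\in U\cap\operatorname{co}W$ is insertable.*

*Proof:* Let $S$ be the set of insertable vectors. Fix $r_0>0$ such that $f$ is Lipschitzian near $\bar B(y,2r_0)$ and the compact set $E=\bigcup\{\partial_af(z)\mid z\in\bar B(y,2r_0)\}$ lies in $U$. Below, $r\le r_0$. We first prove two facts that hold for any $U$ as above.

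*1) $S$ is a union of components of $U$, and it contains all limits of gradients of $f$ at $y$.*

Suppose that $f_1$ is Lipschitzian near $z$ and differentiable at $z$ with gradient $v$. Let $q\in\bar B(v,\delta)\subseteq U$, where $\delta>0$. For all small $s>0$,
$$f_1(w)\le f_1(z)+v^T(w-z)+\delta s/2\qquad\text{if }|w-z|=s.$$
For $0<\tau<\delta s/4$ consider the convex function
$$\psi(w)=f_1(z)-\tau+\max\{q^T(w-z),\ v^T(w-z)+\delta|w-z|-\tau\}.$$
Its subgradients lie in $\bar B(v,\delta)$, and it exceeds $f_1$ on the sphere $|w-z|=s$. Near $z$ it is affine with gradient $q$ and smaller than $f_1$. Replacing $f_1$ by $\min\{f_1,\psi\}$ on $B(z,s)$ thus creates an affine piece with gradient $q$. By property 2, all new subgradients lie in $U$.

Applied at points of differentiability of $f$ near $y$, this operation shows that limits of gradients belong to $S$. Applied inside an affine piece already created, it shows that $v\in S$ and $\bar B(v,\delta)\subseteq U$ imply $\bar B(v,\delta)\subseteq S$. So $S$ is open and relatively closed in $U$.

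*2) $U\cap\operatorname{co}S=S$.*

Let $q\in U\cap\operatorname{co}S$. Since $S$ is open, $q$ lies in the interior of $\operatorname{co}\{q_1,\dots,q_n\}$ for some $q_i\in S$. Fix $r$ and take a small $\rho<r/8$. Let $f_i$ be a modification of $f$ in $B(y,\rho)$, as in the definition of insertability, that is affine with gradient $q_i$ near $z_i\in B(y,\rho)$. Move all these affine pieces to $y$ by putting
$$m(w)=f(y)+\min_i\{f_i(w+z_i-y)-f_i(z_i)\}.$$
By (2), $|m-f|\le6M\rho$ on $\bar B(y,r)$. On this ball $\partial_am\subseteq U$. If $|w-y|\ge r/4$, the points $w+z_i-y$ lie outside $\bar B(y,\rho)$, so that even $\partial_am(w)\subseteq E$.

Apply Lemma 3.1 with $\eta=6M\rho/r$, where $\rho$ is so small that $E+4\eta\mathbb B\subseteq U$. The resulting $\tilde f$ equals $m$ on $B(y,r/4)$ and has subgradients in $E+4\eta\mathbb B$ on the rest of $\bar B(y,r)$. Hence $\partial_a\tilde f\subseteq U$ on $\bar B(y,r)$. For some $b>0$ and $0<s<r/4$,
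$$\tilde f(w)=f(y)+\min_iq_i^T(w-y)\le f(y)+q^T(w-y)-b|w-y|\qquad(|w-y|\le s).$$
The affine function $f(y)+q^T(w-y)-bs/2$ is below $\tilde f$ near $y$ and above it for $|w-y|=s$. Taking the minimum of the two on $B(y,s)$ shows that $q\in S$.

Facts 1) and 2), together with property 1, give $\partial_af(y)\subseteq S$.

ad 1.: The set $K\cap S$ is compact. Put $D=\operatorname{co}(K\cap S)+(\varepsilon/2)\mathbb B$. If $k\in K\setminus S$, then the ball $B(k,\varepsilon)\subseteq U$ misses $S$ by 1), and hence misses $\operatorname{co}S$ by 2). So $k\notin D$. On the other hand, $K\cap S\subseteq\operatorname{int}D$. Thus $D$ is a $K$-body containing $\partial_af(y)$, and $[\partial_af(y)]_K\subseteq K\cap D\subseteq S$.

ad 2.: By 1) we have $W\subseteq S$. Now apply 2). □

To combine infinitely many insertions, let $F$ be a multifunction on $A$ with closed graph, and let $f_0:\mathbb R^p\to\mathbb R$ satisfy $\partial_af_0\subseteq F$ on $A$. An *$\varepsilon$-patch* for $(x,q)\in\operatorname{gph}F$ is a Lipschitzian function $\varphi$, vanishing outside a closed ball $Q\subseteq B(x,\varepsilon)\setminus A$, such that

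- $|\varphi|\le\varepsilon d$,
- $q\in\partial^-(f_0+\varphi)(z)$ for some $z\in Q$, and
- each $v\in\partial^-(f_0+\varphi)(z)$ with $z\in Q$ satisfies $\operatorname{dist}(v,F(x))\le\varepsilon$ or $|v|\ge1/\varepsilon$.

The patch is *tight* if the first alternative in the last condition always holds.

*Lemma 3.4: Suppose that each pair in a set $P\subseteq\operatorname{gph}F$ has $\varepsilon$-patches for all $\varepsilon\in(0,1]$. Then there is $f\sim_Af_0$ with*
$$P\subseteq\operatorname{gph}(\partial_af|_A)\subseteq\operatorname{gph}F.$$
*If $f_0$ is Lipschitzian, $\operatorname{gph}F$ is compact and the patches are tight, then $f$ is Lipschitzian.*

*Proof:* For $P=\emptyset$ take $f=f_0$. Otherwise choose a sequence $(x_j,q_j)$ in $P$ all of whose tails are dense in $P$. Successively choose $\varepsilon_j\le1/j$ smaller than the distance from $A$ to the balls $Q_1,\dots,Q_{j-1}$ already used, and then any $\varepsilon_j$-patch $\varphi_j$ for $(x_j,q_j)$, with ball $Q_j$. These balls are pairwise disjoint and accumulate only at $A$. Hence
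$$f=f_0+\sum_j\varphi_j \tag{3}$$
is continuous and $f\sim_Af_0$. Each $q_j$ is a Dini subgradient of $f$ at a point within $1/j$ of $x_j$. This proves the first inclusion.

Let $z_n\to x\in A$ and $v_n\to v$ with $v_n\in\partial^-f(z_n)$. Outside $\bigcup Q_j$ we have $\partial^-f=\partial^-f_0$. If infinitely many $z_n$ lie there, then $v\in\partial_af_0(x)\subseteq F(x)$. Otherwise $z_n\in Q_{j_n}$ for large $n$, with $j_n\to\infty$ and $x_{j_n}\to x$. Since $(v_n)$ is bounded, eventually $\operatorname{dist}(v_n,F(x_{j_n}))\le\varepsilon_{j_n}$. Closedness of the graph gives $v\in F(x)$.

Under the additional assumptions, the Dini subgradients of $f$ are uniformly bounded, and property 3 applies. □

We can now describe all approximate subdifferentials that are compatible with given first-order behaviour.

*Theorem 3.1: Let $A\subseteq\mathbb R^p$ be nonempty and compact, $g:\mathbb R^p\to\mathbb R$ Lipschitzian, and $F:A\to2^{\mathbb R^p}$. There is a Lipschitzian $f:\mathbb R^p\to\mathbb R$ with*
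$$f\sim_Ag\qquad\text{and}\qquad\partial_af(x)=F(x)\quad\text{for all }x\in A$$
*if and only if the following conditions hold.*

**(C1)** *The graph of $F$ is compact.*

**(C2)** *For each $x\in A$, the set $F(x)$ contains $\partial^-g(x)$ and all sets $\partial_a\gamma(h)$ with $\gamma\in T_g(x)$ and $|h|<1$.*

**(C3)** *For each $x\in A$,*
$$F(x)=\limsup_{A\ni y\to x}\partial^-g(y)\ \cup\bigcup_{\gamma\in T_g(x)}[\partial_a\gamma(0)]_{F(x)}.$$

*Proof:*

*1) Necessity.* Condition (C1) follows from property 1. Since $\partial^-f=\partial^-g$ on $A$ and $T_f=T_g$, condition (C2) follows from property 4. The inclusion $\supseteq$ in (C3) is then clear.

Let $q\in F(x)$, say $q=\lim q_n$ with $q_n\in\partial^-f(y_n)$ and $y_n\to x$. If infinitely many $y_n$ belong to $A$, then $q$ lies in the upper limit in (C3). Otherwise we may assume that $y_n\notin A$ and $f_{y_n}\to\gamma\in T_g(x)$.

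Let $D$ be an $F(x)$-body containing $\partial_a\gamma(0)$. By (C2), this set lies in $\operatorname{int}D$. So there are $r\in(0,1)$ and $b>0$ with $\partial_a\gamma(h)+b\mathbb B\subseteq D$ for $|h|\le r$. Property 3 gives
$$\gamma(w)+\sigma_D(-w)\ge\gamma(0)+br\qquad(|w|=r).$$
Hence $f_{y_n}$ satisfies (1) at $z=0$ for large $n$. By upper semicontinuity of $\partial_af$ at $x$, the sets $\partial_af_{y_n}(h)=\partial_af(y_n+d(y_n)h)$, $|h|<1$, miss $\operatorname{bd}D$ for large $n$. Lemma 3.2 yields $q_n\in D$, so $q\in D$. Therefore $q\in[\partial_a\gamma(0)]_{F(x)}$.

*2) Sufficiency: removing subgradients.* We construct a Lipschitzian $f_0\sim_Ag$ with $\partial_af_0\subseteq F$ on $A$.

Cover each compact shell $\{2^k\le d\le2^{k+1}\}$, $k\in\mathbb Z$, by finitely many balls $B(y,d(y)/4)$ centred in that shell. Let $Y$ be the set of all centres. The balls $\bar B(y,d(y)/2)$, $y\in Y$, form a locally finite family in $\mathbb R^p\setminus A$.

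By compactness of $A$ and the Arzelà–Ascoli theorem,
$$\inf\{|x-y|+\|g_y-\gamma\|\mid x\in A,\ \gamma\in T_g(x)\}\to0\qquad\text{as }d(y)\downarrow0.$$
We can therefore choose $x_y\in A$ and $\gamma_y\in T_g(x_y)$ for $y\in Y$ so that $|x_y-y|+\|g_y-\gamma_y\|\to0$ as $d(y)\downarrow0$. The function
$$\theta(t)=\min\{t,1\}+\sup\{\|g_y-\gamma_y\|\mid y\in Y,\ d(y)\le t\}\qquad(t>0)$$
is positive, bounded and nondecreasing, and it tends to $0$ as $t\downarrow0$. On $B(y,d(y))$ define
$$\psi_y(z)=g(y)+d(y)\,\gamma_y\Big(\frac{z-y}{d(y)}\Big)+20\,\theta(2d(y))\Big(|z-y|-\frac{d(y)}4\Big)^+.$$
The sum of the first two terms differs from $g(z)$ by at most $\theta(d(y))d(y)$. Put $f_0=g$ on $A$ and
$$f_0(z)=\min\{\psi_y(z)\mid y\in Y,\ |z-y|\le d(y)/2\}\qquad(z\notin A). \tag{4}$$
Each index in (4) satisfies $d(y)\le2d(z)$, and for at least one of them the last term of $\psi_y(z)$ vanishes. Thus
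$$|f_0(z)-g(z)|\le2\theta(2d(z))\,d(z). \tag{5}$$

Suppose that $|z-y|=d(y)/2$, and choose $y'\in Y$ with $|z-y'|<d(y')/4$. Then $d(y')\le\frac43d(z)\le2d(y)$, and so
$$\psi_{y'}(z)\le g(z)+2\theta(2d(y))d(y)<g(z)+4\theta(2d(y))d(y)\le\psi_y(z).$$
An index is therefore inactive near the boundary of its ball. It follows that, near each point outside $A$, the function $f_0$ is the minimum of a fixed finite family of Lipschitzian functions. Together with (5), this shows that $f_0$ is continuous and $f_0\sim_Ag$.

By property 2 and (C2),
$$\partial_af_0(z)\subseteq\bigcup_yF(x_y)+20\,\theta(4d(z))\,\mathbb B\qquad(z\notin A),$$
where $y$ runs through the indices in (4). As $z\to x\in A$, the corresponding points $x_y$ tend to $x$. On $A$ we have $\partial^-f_0=\partial^-g\subseteq F$. Condition (C1) now gives $\partial_af_0\subseteq F$ on $A$. It also shows that the Dini subgradients of $f_0$ are uniformly bounded, so $f_0$ is Lipschitzian.

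*3) Sufficiency: adding subgradients.* Let $P$ consist of the pairs $(x,q)$ with $q\in[\partial_a\gamma(0)]_{F(x)}$ for some $\gamma\in T_g(x)=T_{f_0}(x)$. Fix such $x,q,\gamma$ and $\varepsilon>0$. Put $U=F(x)+B(0,\varepsilon/2)$ and choose $M$ with $U\subseteq M\mathbb B$.

Take a small $\rho<1/8$ with $48M\rho\le\varepsilon$. Lemma 3.3 gives a modification $\gamma'$ of $\gamma$ in $B(0,\rho)$ that has an affine piece with gradient $q$ there. By (2) and (C2), $\|\gamma'-\gamma\|\le2M\rho$ and $\partial_a\gamma'\subseteq U$ on $B(0,1)$.

Choose $y\notin A$ with $\|(f_0)_y-\gamma\|\le M\rho$, and put $r=d(y)/2$ and $Q=\bar B(y,r)$. Taking $y$ close enough to $x$, we have $Q\subseteq B(x,\varepsilon)$ and $\partial_af_0\subseteq U$ on $Q$. The function
$$m(z)=f_0(y)+d(y)\,\gamma'\Big(\frac{z-y}{d(y)}\Big)$$
satisfies $|m-f_0|\le\eta r$ on $Q$, where $\eta=6M\rho\le\varepsilon/8$.

Join $m$ to $f_0$ by Lemma 3.1 and call the result $\tilde f$. The affine piece survives, because $\rho d(y)<r/4$. On $Q$ we have
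$$\partial_a\tilde f\subseteq U+4\eta\mathbb B\subseteq F(x)+\varepsilon\mathbb B,\qquad|\tilde f-f_0|\le\eta r\le\varepsilon d.$$
So $\tilde f-f_0$ is a tight $\varepsilon$-patch for $(x,q)$.

Lemma 3.4 provides a Lipschitzian $f\sim_Ag$ such that $\partial_af(x)\subseteq F(x)$ and $\partial_af(x)$ contains all the hulls in (C3), for each $x\in A$. It also contains the upper limit in (C3), since $\partial^-f=\partial^-g$ on $A$. Hence $\partial_af=F$ on $A$. □

For a single point and a directionally differentiable function, the criterion simplifies.

*Corollary 3.1: Let $g:\mathbb R^p\to\mathbb R$ be Lipschitzian and positively homogeneous, and let $K\subseteq\mathbb R^p$ be compact. There is a Lipschitzian $f$ with directional derivative $f'(0;\cdot)=g$ and $\partial_af(0)=K$ if and only if*
$$\partial_ag(0)\subseteq K\qquad\text{and}\qquad K=\partial^-g(0)\cup\bigcup_{|u|=1}[\partial_ag(u)]_K.$$
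*In particular, there is a Lipschitzian $f$ with $\nabla f(0)=a$ and $\partial_af(0)=K$ if and only if $a$ is a root of $K$.*

*Proof:* Take $A=\{0\}$. For Lipschitzian $f$ with $f(0)=0$, the relations $f'(0;\cdot)=g$ and $f\sim_Ag$ are equivalent. The set $T_g(0)$ consists of the functions $g(u+\cdot)-g(u)$ with $|u|=1$. By homogeneity, (C2) is equivalent to $\partial_ag(0)\subseteq K$. For the last assertion take $g(h)=a^Th$. □

*Corollary 3.2: Let $K\subseteq\mathbb R^p$ be nonempty and compact.*

1. *If $K\subseteq\operatorname{bd}\operatorname{co}K$, then $K=\partial_af(0)$ for some Lipschitzian $f$ on $\mathbb R^p$. This applies, in particular, if $K$ lies in a hyperplane.*
2. *If $K$ has one-dimensional Hausdorff measure zero and $K=\partial_af(0)$ for some locally Lipschitzian $f$ on $\mathbb R^p$, then $K\subseteq\operatorname{bd}\operatorname{co}K$.*

*Proof:*

ad 1.: As in [6], consider $g(x)=\min_{k\in K}k^Tx$. A Dini subgradient of $g$ equals every minimizing $k$, so $\partial_ag(0)\subseteq K$. For $q\in K$ there is a unit vector $u$ with $q^Tu=g(u)$. Then $q$ is a supergradient of the concave function $g$ at $u$. Hence $q\in K\cap\operatorname{co}\partial_ag(u)\subseteq[\partial_ag(u)]_K$, and Corollary 3.1 applies.

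ad 2.: Suppose that $q\in K$ and $q+4\varepsilon\mathbb B\subseteq\operatorname{co}K$ for some $\varepsilon>0$. Cover $K$ by finitely many open balls whose diameters sum to less than $\varepsilon$, and let $V$ be their union. Choose $r>0$ with $\partial_af\subseteq V$ on $B(0,r)$. We claim that
$$f(y)\le f(x)+v^T(y-x)+\varepsilon|y-x|\qquad(x,y\in B(0,r),\ v\in\partial_af(x)). \tag{6}$$
It suffices to treat $v\in\partial^-f(x)$. Suppose that (6) fails, put $e=(y-x)/|y-x|$, and take any $s\in(v^Te,v^Te+\varepsilon)$. The function $t\mapsto f(x+te)-st$ exceeds its value at $0$ both at $t=|y-x|$ and for small negative $t$. So it has a local minimum in between, and $s\in\{w^Te\mid w\in V\}$ by property 2. This is impossible for a whole interval of length $\varepsilon$, and (6) follows.

With $x=0$, (6) gives $f(y)\le f(0)+q^Ty-3\varepsilon|y|$ on $B(0,r)$. Choose $x\in B(0,r)$ and $v\in\partial^-f(x)$ with $|v-q|<\varepsilon$. The last inequality excludes $x=0$. But then (6) with $y=0$ gives
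$$f(0)\le f(x)-v^Tx+\varepsilon|x|\le f(0)-\varepsilon|x|,$$
a contradiction. □

For instance, the vertices of a $p$-simplex together with its barycentre do not form the approximate subdifferential of any locally Lipschitzian function on $\mathbb R^p$.

The next theorem shows that roots also govern what can be prescribed on large sets.

*Theorem 3.2:*

1. *Let $A$ be nonempty, compact and nowhere dense, and let $g$ be Lipschitzian and of class $C^1$. A multifunction $F$ on $A$ equals $\partial_af|_A$ for some Lipschitzian $f\sim_Ag$ if and only if its graph is compact and $\nabla g(x)$ is a root of $F(x)$ for each $x\in A$.*
2. *Let $F$ be measurable and compact-valued on a bounded open set $\Omega\subseteq\mathbb R^p$. Then $F(x)$ has a root for almost all $x$ if and only if, for each $\varepsilon>0$, some Lipschitzian $f$ satisfies $\partial_af=F$ on $\Omega$ outside a set of measure less than $\varepsilon$.*

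*Proof:*

ad 1.: For each $x\in A$, the only element of $T_g(x)$ is $h\mapsto\nabla g(x)^Th$, and the upper limit in (C3) is $\{\nabla g(x)\}$. Apply Theorem 3.1.

ad 2.: If the functions $f$ exist, then Rademacher's theorem and Corollary 3.1 show that $F(x)$ has a root almost everywhere.

Conversely, let $R(x)$ be the set of roots of $F(x)$. Any $K$-body can be enlarged slightly to a $K$-body that is a polytope with rational vertices and has the same intersection with $K$. For each such polytope $D$, the set
$$\Omega_D=\{x\mid F(x)\cap\operatorname{bd}D=\emptyset,\ F(x)\not\subseteq D\}$$
is measurable, and $\operatorname{gph}R=\operatorname{gph}F\setminus\bigcup_D(\Omega_D\times\operatorname{int}D)$. So $R$ has closed values and a measurable graph. It therefore has a selection $a$, defined almost everywhere, which we may take to be Borel ([13], 14.6 and 14.8).

Alberti's theorem [1] states that a Borel vector field on an open set of finite measure agrees with the gradient of a $C^1$ function outside a set of arbitrarily small measure. Combining it with property 5, we find $g\in C^1(\Omega)$ and a nonempty compact nowhere dense $A\subseteq\Omega$ with the following properties: $\Omega\setminus A$ has measure less than $\varepsilon$, $\nabla g(x)\in R(x)$ on $A$, and $F|_A$ is bounded with closed graph. Multiply $g$ by a smooth cutoff function equal to $1$ near $A$, and apply assertion 1. □

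With one additional variable, as in [6], whole families of compact sets can be realized exactly.

*Theorem 3.3: Let $Z\subseteq\mathbb R$ be nonempty, compact and nowhere dense, and let $F:Z\to2^{\mathbb R^p}$ have compact graph and nonempty values. Then some Lipschitzian $f:\mathbb R^p\times\mathbb R\to\mathbb R$ satisfies*
$$\partial_af(0,t)=F(t)\times\{0\}\qquad(t\in Z).$$
*In particular, for one Lipschitzian function on $\mathbb R^{p+1}$, all sets $K\times\{0\}$ with $K\subseteq\mathbb B$ nonempty and compact are values of $\partial_af$.*

*Proof:* Choose a countable $Z_0\subseteq Z$ such that $\operatorname{gph}(F|_{Z_0})$ is dense in $\operatorname{gph}F$. List $Z_0$ as a sequence $(t_j)$ in which each element occurs infinitely often. Choose distinct $s_j\notin Z$ with $|s_j-t_j|<1/j$, and extend $F$ by $F(s_j)=F(t_j)$. The graph $G$ of the extension is compact. Define the Lipschitzian function
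$$f_0(x,t)=\min_{(s,q)\in G}\Big\{q^Tx+\sqrt{1+(t-s)^2}\Big\}.$$
A Dini subgradient of $f_0$ equals the gradient of every active function. For $t$ in the domain of the extension, the active pairs at $(0,t)$ are those with $s=t$. Compactness of $G$ therefore gives $\partial_af_0(0,t)\subseteq F(t)\times\{0\}$.

Each element of $F(t)\times\{0\}$ is the gradient of a smooth function touching $f_0$ from above at $(0,t)$. It thus belongs to $\partial_cf_0(0,t)=\operatorname{co}\partial_af_0(0,t)$. In particular, $[\partial_af_0(0,s_j)]_K=K$ for $K=F(t_j)\times\{0\}$.

Take $A=\{0\}\times Z$. Apply Lemma 3.3 and (2) at the points $(0,s_j)\notin A$, with $j$ large and $r$ small. This gives tight $\varepsilon$-patches for all pairs $((0,t),(q,0))$ with $t\in Z_0$ and $q\in F(t)$. Lemma 3.4 and closedness of the graph of $\partial_af$ prove the first assertion.

For the second, let $F$ be a continuous surjection from the Cantor set onto the compact metric space of nonempty compact subsets of $\mathbb B$. □

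We now leave the Lipschitzian class. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with
$$\omega(0)=0,\qquad\lim_{t\downarrow0}\omega(t)/t=\infty. \tag{7}$$
Given $L,\beta>0$, there is $\sigma>0$ such that
$$\operatorname{Lip}\varphi\le L,\quad|\varphi|\le\sigma\quad\Longrightarrow\quad|\varphi(x)-\varphi(y)|\le\beta\,\omega(|x-y|)\ \text{ for all }x,y. \tag{8}$$
Indeed, choose $t_0>0$ with $Lt\le\beta\omega(t)$ on $[0,t_0]$, and put $\sigma=\beta\omega(t_0)/2$.

*Lemma 3.5: Let $A$ be passable with constant $c$, and let $\omega$ satisfy (7). There is a function $g$ on $\mathbb R^p$, locally Lipschitzian outside $A$, such that*
$$|g(x)-g(y)|\le c|x-y|+\omega(|x-y|)/3\qquad\text{for all }x,y,$$
*and such that, for each $N$, all approximate subgradients of $g$ on some neighbourhood of $A$ have norm greater than $N$. In particular, $\partial_ag=\emptyset$ on $A$.*

*Proof:* Fix $x_0\notin A$. For numbers $0<\delta_k\le1/k$ to be chosen, put
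$$\rho_k=1+\sum_{j=1}^k(1-d/\delta_j)^+,\qquad G_k(x)=\inf_\Gamma\int_\Gamma\rho_k\,ds\qquad(k\ge0),$$
where $\Gamma$ runs through the admissible curves from $x_0$ to $x$. Then $G_k\ge G_{k-1}$, and concatenation of curves gives $\operatorname{Lip}G_k\le c(k+1)$.

With $\delta_1,\dots,\delta_{k-1}$ fixed, $G_k\to G_{k-1}$ pointwise as $\delta_k\downarrow0$. This follows from dominated convergence along a nearly optimal admissible curve. By the Lipschitz bound, the convergence is uniform on a closed ball $Q$ containing $x_0$ and $A+\mathbb B$. Outside $Q$ all weights equal $1$. Splitting a curve at its last point in $Q$ shows that $G_k-G_{k-1}\le\max_Q(G_k-G_{k-1})$ everywhere. So the convergence is uniform on $\mathbb R^p$.

By (8), we can choose the $\delta_k$ successively so that $G_k-G_{k-1}$ is bounded by $2^{-k}$ and has modulus of continuity $2^{-k}\omega/3$. The uniform limit $g=\lim G_k$ satisfies the asserted estimate. On a closed ball disjoint from $A$, the weights $\rho_k$ are uniformly bounded and segments are admissible. Hence $g$ is Lipschitzian there.

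Let $0<r<|x-x_0|$ and $n\ge k$. Splitting each curve at its last point on the sphere $|w-x|=r$ gives
$$G_n(x)\ge\min_{|w-x|=r}G_n(w)+r\min_{\bar B(x,r)}\rho_k.$$
Letting $n\to\infty$, we obtain the same inequality for $g$. If $v\in\partial^-g(x)$, then $\min_{|w-x|=r}g(w)\ge g(x)-|v|r+o(r)$. Hence $|v|\ge\rho_k(x)$ for all $k$. By continuity of $\rho_k$, this also holds for $v\in\partial_ag(x)$ with $x\neq x_0$. Since $\rho_k=k+1$ on $A$, the proof is complete. □

*Theorem 3.4: Let $p\ge2$, let $A\subseteq\mathbb R^p$ be nonempty, compact and passable (for instance, a null set), and let $\omega$ satisfy (7). For $F:A\to2^{\mathbb R^p}$ the following are equivalent.*

1. *The graph of $F$ is closed.*
2. *There are $f:\mathbb R^p\to\mathbb R$ and $t_0>0$ such that $\partial_af=F$ on $A$ and $|f(x)-f(y)|\le\omega(|x-y|)$ whenever $|x-y|\le t_0$.*

*Proof:* Property 1 shows that 2. implies 1. For the converse, let $f_0$ be the function $g$ of Lemma 3.5. Then $\partial_af_0=\emptyset\subseteq F$ on $A$.

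Fix $(x,q)\in\operatorname{gph}F$ and $\varepsilon>0$. Since $A$ is nowhere dense, there are $y\in B(x,\varepsilon)\setminus A$ and $R>|q|$ with
$$\partial_af_0(y)\subseteq W=\{v\mid1/\varepsilon<|v|<R\}.$$
The shell $W$ is connected because $p\ge2$, and $q\in\operatorname{co}W=B(0,R)$. By assertion 2 of Lemma 3.3, $q$ is insertable at $y$ for $U=W\cup B(q,\varepsilon)$.

By (2), the corresponding functions $\varphi$ are $\varepsilon$-patches for $(x,q)$ when $r$ is small. Their Lipschitz constants stay bounded as $r\downarrow0$, while they tend uniformly to $0$. In view of (8), we may therefore run the construction of Lemma 3.4 with $P=\operatorname{gph}F$ so that the patch $\varphi_j$ in (3) has modulus of continuity $2^{-j}\omega/3$. Then $\partial_af=F$ on $A$, and
$$|f(x)-f(y)|\le c|x-y|+\tfrac23\,\omega(|x-y|).$$
By (7), the right-hand side is at most $\omega(|x-y|)$ when $|x-y|$ is small. □

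*Corollary 3.3: Let $p\ge2$ and let $\omega$ satisfy (7). Each of the following can be achieved by a function $f$ on $\mathbb R^p$ that has modulus of continuity $\omega$ at small distances.*

1. *Every closed subset of $\mathbb R^p$ is a value of $\partial_af$.*
2. *Given $\varepsilon>0$ and a measurable closed-valued $F$ on a bounded open set $\Omega\subseteq\mathbb R^p$, one has $\partial_af=F$ on $\Omega$ outside a set of measure less than $\varepsilon$.*

*Proof:* For 1., let $(V_n)$ be a countable base of $\mathbb R^p$, and identify $\{0,1\}^{\mathbb N}$ with a Cantor set $A$ on a line in $\mathbb R^p$. The multifunction $F(\alpha)=\mathbb R^p\setminus\bigcup_{\alpha_n=1}V_n$ has closed graph and takes every closed set as a value, so Theorem 3.4 applies. For 2., combine Theorem 3.4 with property 5. □

By Corollary 3.2, a linear modulus is impossible in Theorem 3.4, even when $A$ is a point and the value of $F$ is a nonempty finite set. The next example shows that "passable" cannot be replaced by "nowhere dense".

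*Example 3.1:* Let $p\ge2$, let $Z\subseteq\mathbb R$ be compact and of positive measure, and put $A=Z\times\mathbb B'$, where $\mathbb B'$ is the closed unit ball of $\mathbb R^{p-1}$. Then no continuous $f$ satisfies $\partial_af=\emptyset$ on $A$.

Suppose otherwise. By compactness, for each $N$ all Dini subgradients on some neighbourhood of $A$ have norm greater than $N$. Let $t_0$ be a density point of $Z$, and let $C$ exceed the oscillation of $f$ on $[t_0-1,t_0+1]\times\mathbb B'$. Choose $r\in(0,1)$ such that all Dini subgradients on $X=[t_0-r,t_0+r]\times\mathbb B'$ have norm greater than $2C$. Consider the $C^1$ function
$$\psi(t,x')=C|x'|^2+N\int_{t_0}^t(s-t_0)\big(1-\operatorname{dist}(s,Z)/\delta\big)^+ds.$$
Since $Z$ has positive measure in both $[t_0-r,t_0]$ and $[t_0,t_0+r]$, we can choose $N$, independently of $\delta$, so that $\psi\ge C$ on $\operatorname{bd}X$. Then choose $\delta>0$ so that Dini subgradients at points of $X$ with $\operatorname{dist}(t,Z)\le\delta$ have norm greater than $N+2C$.

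The function $f+\psi$ attains its minimum over $X$ at an interior point, where $-\nabla\psi\in\partial^-f$. But $|\nabla\psi|\le N+2C$ on $X$, and $|\nabla\psi|\le2C$ where $\operatorname{dist}(t,Z)>\delta$. This is a contradiction.

For cylinders $Z\times\mathbb B'$, the conclusion of Theorem 3.4 therefore holds exactly when $Z$ is a null set.

## 4 Conclusions

Theorem 3.1 replaces realization up to homeomorphism at one point by an exact criterion on an arbitrary compact set, in the dimension of the function itself. The first-order behaviour of a Lipschitzian function forces certain subgradients. Further ones can occur precisely when no convex body, with boundary outside the prescribed value, separates them from the subgradients of a suitable tangent function. For $p\ge2$ and passable sets, Theorem 3.4 shows that any modulus of continuity satisfying (7) removes every restriction except closedness of the graph.

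Two questions are not settled here. The criterion of Theorem 3.1 involves the first-order data $g$, and we do not eliminate $g$ to obtain a test in terms of an arbitrary compact set $K$ alone. Also, passability is shown to be sufficient in Theorem 3.4, but we do not characterize all compact sets $A$ for which that theorem holds.
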